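\documentclass[a4paper,12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf p}

\title{Worst-Case Quota Violations and Bias\\ of Frege's Apportionment Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frege's apportionment method gives each successive seat to the party that is
furthest behind its proportional share, with ties broken by a fixed order. It
may nevertheless leave a party below its lower quota. We show that with at most
$K\ge4$ seats, or at most $K$ voters, the worst shortfall over all vote
distributions and tie-breaking orders lies between $\frac16\log_2K-\frac13$ and
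$\frac14\ln K+2$. The leading constants differ by less than four percent; we do
not close this gap. The upper bound comes from an explicit function of the vote
shares, which for almost every vote distribution determines the worst shortfall
up to a constant factor and an additive constant. We also determine the
worst-case bias against the largest of $m$ parties. The supremum of its
shortfall, averaged over all house sizes, is exactly
$\frac12(H_m+\frac1m-\frac32)$, where $H_m$ is the harmonic number. At most a
quarter of a seat of this is due to ties.
\end{abstract}

\section{Introduction}

Around 1918, Gottlob Frege drafted an election law under which losing
candidates keep their votes for the next election. A century later,
\citet{hll} turned a normalized version of this idea into a method for
distributing the seats of a parliament. Frege's apportionment method is house
monotone and never gives a party more than its upper quota. It can give a party
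less than its lower quota, but they proved that with $m\ge3$ parties at most
$\lceil\frac{m-3}2\rceil$ seats are missing. In their simulations with five
parties and one hundred seats, the method showed little bias.

The dependence of the shortfall on $m$ alone is by now understood. No party
falls more than $H_m-1$ seats behind its exact share, where
$H_m=1+\frac12+\dots+\frac1m$, and this is best possible
\citep{coppersmith,cjo}. That statement, however, places no limit on the size of
the house or of the electorate, and it concerns a single unfavourable house
size. We ask how much can go wrong with a given number of seats or voters, and
how much of it remains when we average over house sizes.

\subsection{Contributions of this paper}

In Section~\ref{sec:guarantee}, we bound the shortfall by an explicit function
$\Lambda$ of the vote shares (Theorem~\ref{thm:upper}). It follows, for
instance, that no party is more than one seat below its lower quota if the
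largest party is at most $54$ times as strong as the smallest, whatever the
number of parties and seats. The bound cannot be improved by much. For almost
every vote distribution, the worst shortfall over all house sizes lies between
$(\sqrt2-1)(\Lambda-1)$ and $\Lambda$ (Theorem~\ref{thm:generic}).

In Section~\ref{sec:size}, we construct small electorates that attain our bound
exactly when ties go to smaller parties. With $4^h$ voters and fewer than $4^h$
seats, the largest party falls more than $h/3$ seats behind. We conclude that
the worst shortfall with at most $K$ seats, or at most $K$ voters, is between
$0.2404\ln K$ and $0.25\ln K$, up to additive constants
(Theorem~\ref{thm:size}). We also show that the harmonic bound is
asymptotically attainable if and only if the house size may be superpolynomial
in~$m$ (Theorem~\ref{thm:tradeoff}).

In Section~\ref{sec:bias}, we show that the small bias seen in the simulations
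cannot be turned into a general guarantee. For every $m$, we determine the
exact worst case, over vote distributions and tie-breaking orders, of the
average shortfall of the largest party (Theorem~\ref{thm:bias}). It grows like
$\frac12\ln m$. In terms of the number $n$ of voters it is of order $\log n$
(Theorem~\ref{thm:biasvoters}).

Section~\ref{sec:disc} lists what remains open. The proofs are collected in the
appendix.

\subsection{Related work}

Frege's apportionment method is the greedy algorithm for the chairman
assignment problem with constant weights. If votes may change between rounds,
no online rule guarantees a shortfall below $H_m-1$ \citep{tijdeman}, and the
greedy algorithm achieves this value \citep{coppersmith}. \citet{adler} had
obtained a harmonic bound for essentially the same rule in processor
scheduling, together with a logarithmic lower bound for fixed weights.
\citet{cembrano} study a variant in which a party cannot win a round without
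receiving votes in it.

Closest to our work is that of \citet{cjo}. They prove that $H_m-1$ is the exact
supremum for fixed votes, and that coming within a small distance of it
requires rapidly decreasing vote shares. They also show that, for almost every
vote distribution, the scores are equidistributed on an attractor. They
describe this attractor for three parties and relate the asymptotic bias to the
invariant measure. Bias with respect to a random house size was analysed for
the classical methods by \citet{janson}. We know of no earlier determination of
the worst-case bias of Frege's method, or of the order of its worst shortfall
in terms of the number of seats or voters.

We borrow several techniques. Like the proofs of the harmonic bound, our upper
bound looks backwards in time at a growing set of winners. The new ingredient
is that a party with a fixed small share needs a long time to catch up. For the
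bias we use the second-moment balance familiar from queueing theory, rapidly
decreasing shares as in \citet{cjo}, and the classical nested-interval argument
for lacunary sequences.

\section{Mathematical Formulation}\label{sec:form}

A \emph{vote distribution} for $m\ge2$ parties is a vector
$\p=(p_1,\dots,p_m)$ with sum~$1$ and $p_1\ge\dots\ge p_m>0$. It has
\emph{$n$ voters} if every $np_j$ is an integer. Seats are assigned in rounds
$t=1,2,\dots$, and $r_j(t)$ denotes the number of seats of party $j$ after
round~$t$, with $r_j(0)=0$. In round $t$, party $j$ has the \emph{score}
\[
s_j^t=tp_j-r_j(t-1),
\]
and the seat goes to a party with maximum score. We denote this maximum
by~$w_t$. For house size $k$, \emph{Frege's apportionment method} returns
$(r_1(k),\dots,r_m(k))$.

Ties are broken by a fixed order. Our upper bounds hold for every order. In our
constructions, ties go to the party with the larger index. Under lexicographic
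tie-breaking this is only a matter of naming the parties.

\begin{definition}
The \emph{shortfall} of party $j$ at house size $k$ is $z_j(k)=kp_j-r_j(k)$.
\end{definition}

If $z_j(k)\ge1$, party $j$ is $\lfloor z_j(k)\rfloor$ seats below its lower
quota $\lfloor kp_j\rfloor$. Shortfalls sum to $0$ and scores sum to~$1$. The
winning score is therefore positive, so all shortfalls exceed $-1$; this is the
upper quota property. With $n$ voters, the shortfalls at house size $n$ are
integers, and hence all zero. In this case they are periodic with period~$n$.

\section{A Guarantee for Each Vote Distribution}\label{sec:guarantee}

Suppose that all parties stronger than party $i$ are cut down to its size. We
consider the share of the remaining votes that party $i$ then holds.

\begin{definition}
For a vote distribution $\p$, let
\[
M_i=\sum_{l=1}^m\min(p_l,p_i),\qquad \psi_i=\frac{p_i}{M_i},\qquad
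\Lambda=\Lambda(\p)=\sum_{i=1}^m\psi_i .
\]
\end{definition}

Observe that $p_1=\psi_1\ge\psi_2\ge\dots\ge\psi_m=\frac1m$ and that
$\psi_i\le\frac1i$. For parties of equal size we have $\Lambda=1$, whereas
$\Lambda$ tends to $H_m$ when all ratios $p_{i+1}/p_i$ tend to zero.

\newcommand{\thmupper}{For every vote distribution, house size $k$ and party
$j$, we have $z_j(k)\le\Lambda-p_j$. Moreover,
\[
\Lambda\le\min\Bigl\{H_m,\ 1+\frac14\ln\frac{p_1}{p_m}\Bigr\}.
\]}
\begin{theorem}\label{thm:upper}\thmupper\end{theorem}

As $e^4>54$, all shortfalls are below $2$ whenever $p_1\le54p_m$. The next
theorem shows that $\Lambda$ gives the right order of magnitude outside a set
of vote distributions of measure zero.

\newcommand{\thmgeneric}{If $p_1,\dots,p_m$ are linearly independent over the
rationals, then
\[
\sup_k z_1(k)\ge(\sqrt2-1)(\Lambda-1).
\]}
\begin{theorem}\label{thm:generic}\thmgeneric\end{theorem}

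Large violations of lower quota thus need neither ties nor finely tuned votes.

\begin{example}
Suppose that party sizes roughly follow a power law, with
$Ci^{-2}\le p_i\le2Ci^{-2}$ for some $C$ and all $i$. Then
$\sum_{l>i}p_l\le2C/i\le2ip_i$, so that $\psi_i\ge\frac1{3i}$ and
$\Lambda\ge H_m/3$. For almost every such distribution, the worst shortfall is
of order $\log m$.
\end{example}

\section{House Size and Number of Voters}\label{sec:size}

Theorem~\ref{thm:generic} gives no control over the house size. To obtain small
examples, we arrange the parties in blocks of equally strong parties. We choose
the votes so that all stronger parties are exactly tied at the moment when the
weakest block has been served. The process then starts afresh among the
stronger parties, at a higher level of shortfall.

\begin{definition}\label{def:cascade}
Let $h\ge1$, and let $b_0=1,b_1,\dots,b_h$ be positive integers. Put
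$b_{h+1}=0$ and $N_i=b_0+\dots+b_i$, and assume that $b_i$ divides $N_{i+1}$
for $0\le i\le h$. For these $i$, define
\[
T_0=1,\qquad T_{i+1}=\frac{N_{i+1}}{b_i}\,T_i,\qquad
q_i=\sum_{a=i+1}^{h+1}\frac1{T_a}.
\]
The \emph{cascade} with these block sizes has $N_h$ parties. Block $i$ consists
of $b_i$ parties with share $q_i$ each.
\end{definition}

\newcommand{\propcascade}{Every cascade is a vote distribution with $T_{h+1}$
voters. The house size $k=T_1+\dots+T_h$ is smaller than $T_{h+1}$, and if ties
go to the larger index, then
\[
z_1(k)=\Lambda-p_1=\sum_{i=1}^hq_iT_i .
\]}
\begin{proposition}\label{prop:cascade}\propcascade\end{proposition}

\begin{example}\label{ex:four}
Take the block sizes $1,1,2,4,\dots,2^{h-1}$. Then $T_i=4^i/2$ for
$1\le i\le h$, and there are $T_{h+1}=4^h$ voters. A party in block $i$
receives $(2\cdot4^{h-i}+1)/3$ votes. At house size $k=\frac23(4^h-1)$,
\[
z_1(k)=\sum_{i=1}^h\Bigl(\frac13+\frac{4^{i-h}}6\Bigr)
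=\frac h3+\frac29\bigl(1-4^{-h}\bigr).
\]
For $h=3$, the votes are $(43,11,3,3,1,1,1,1)$. In a house of $42$ seats the
largest party has lower quota $28$ but receives $27$ seats.
Table~\ref{tab:ex} shows the three stages.
\end{example}

\begin{table}[ht]
\[
\begin{array}{crrrrrrrr}
\toprule
\text{votes}&43&11&3&3&1&1&1&1\\\midrule
k=32&\mathbf{32}&\mathbf{32}&\mathbf{32}&\mathbf{32}&-32&-32&-32&-32\\
k=40&\mathbf{56}&\mathbf{56}&-8&-8&-24&-24&-24&-24\\
k=42&\mathbf{78}&14&-2&-2&-22&-22&-22&-22\\
\bottomrule
\end{array}
\]
\caption{Shortfalls in Example~\ref{ex:four}, multiplied by $64$. The largest
entries of each row are in bold.}\label{tab:ex}
\end{table}

The ties can be removed without changing the house size. If we add
$(2j-m-1)\varepsilon$ to each $p_j$, for a small $\varepsilon>0$, the first $k$
rounds have the same winners as before and no ties for the maximum.

Example~\ref{ex:four} is nearly the worst possible.

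\newcommand{\thmsize}{Let $K\ge4$. If the house size or the number of voters is
at most $K$, every shortfall is at most $\frac14\ln K+2$. If ties go to the
larger index, there is an instance with at most $K$ seats and at most $K$
voters in which the shortfall of the largest party exceeds
$\frac16\log_2K-\frac13$.}
\begin{theorem}\label{thm:size}\thmsize\end{theorem}

Here $\frac16\log_2K=0.2404\ldots\cdot\ln K$. If votes may change between
rounds, a shortfall of $H_{K+1}-1$ can arise within $K$ rounds
\citep[Example~6]{hll}. Fixing the electorate thus improves on this by a factor
of about four, and by no more than a constant factor.

We can also restrict parties and seats together. Let $D(m,K)$ be the supremum
of the shortfalls in instances with at most $m$ parties and at most $K$ seats,
over all tie-breaking orders.

\newcommand{\thmtradeoff}{For all $m\ge2$ and real $\alpha\ge2$,
\[
D(m,m^\alpha)\le\Bigl(1-\frac1\alpha\Bigr)\ln m+2 .
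\]
For all integers $4\le d\le m$ and all $\alpha\ge d\log_2(2d+2)$,
\[
D(m,m^\alpha)\ge\frac d{d+3}\ln m-2 .
\]
Consequently, for $m\to\infty$ and $K=K(m)$, we have $D(m,K)/H_m\to1$ if and
only if $\ln K/\ln m\to\infty$.}
\begin{theorem}\label{thm:tradeoff}\thmtradeoff\end{theorem}

\section{Bias}\label{sec:bias}

One might hope that large shortfalls occur only at exceptional house sizes. To
test this, we fix the votes and average over the house size, as
\citet{janson} does.

\begin{definition}
A vector $(\bar z_1,\dots,\bar z_m)$ of \emph{mean shortfalls} is a limit point
of the vectors $\frac1K\sum_{k=1}^K(z_1(k),\dots,z_m(k))$ for $K\to\infty$.
\end{definition}

With $n$ voters this is simply the average over the house sizes $1,\dots,n$. In
general, our statements hold for every limit point. For the Sainte-Lagu\"e and
largest remainder methods, the mean shortfalls vanish for almost every vote
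distribution \citep{janson}. Frege's method behaves differently. Let
\[
\beta_m=\frac12\Bigl(H_m+\frac1m-\frac32\Bigr).
\]

\newcommand{\thmbias}{Let the number $m\ge2$ of parties be fixed.
\begin{enumerate}
\item[(i)] For every vote distribution,
$\bar z_1\le\frac12\Lambda-p_1+\frac1{2m}\le\beta_m$. Furthermore,
$\bar z_j\le\beta_m+\frac14$ for every party $j$.
\item[(ii)] If ties go to the larger index, the supremum of $\bar z_1$ over all
vote distributions is $\beta_m$. It is approached by rational ones.
\item[(iii)] For every tie-breaking order, $\bar z_1$ tends to
$\beta_m-\frac14$ as $\max_ip_{i+1}/p_i$ tends to $0$.
\end{enumerate}}
\begin{theorem}\label{thm:bias}\thmbias\end{theorem}

The conditions $p_{i+1}<\varepsilon p_i$ define an open set of vote
distributions, and almost all of them never produce a tie. Hence ties account
for at most a quarter of a seat in the worst case. For five parties we have
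$\beta_5=\frac{59}{120}$, and $\beta_m$ first exceeds one seat at $m=18$.

The proof gives an exact formula for $\bar z_1$. The largest party loses most
when smaller parties win their seats by narrow margins. The same formula yields
the order of the bias for a given number of voters.

\newcommand{\thmbiasvoters}{With $n$ voters, $\bar z_1\le\frac18\ln n+\frac12$.
For every $h\ge1$ there is a vote distribution with at most $2\cdot70^h$ voters
such that $\bar z_1\ge\frac h{12}-\frac12$ for every tie-breaking order.}
\begin{theorem}\label{thm:biasvoters}\thmbiasvoters\end{theorem}

\section{Conclusions and Discussion}\label{sec:disc}

\subsection*{Practical relevance}

Both the quota violations and the bias of Frege's apportionment method are
unbounded, but they grow slowly and require parties of very different sizes.
With $4^{15}$ voters, slightly more than a billion, the worst violation of
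lower quota is five or six seats by Example~\ref{ex:four} and
Theorem~\ref{thm:upper}. An electoral threshold of two percent limits it to one
seat.

\subsection*{Open questions}

We have not determined the leading constant in Theorem~\ref{thm:size}, and we
conjecture that the lower bound gives the correct one. A better estimate of
$\Lambda$ in terms of $p_1/p_m$ will not show this: for $p_i$ proportional to
$i^{-2}$ we have $\Lambda\ge\frac12H_m>\frac14\ln(p_1/p_m)$. We have not
optimized the constants in Theorems~\ref{thm:generic}
and~\ref{thm:biasvoters}. Finally, Theorem~\ref{thm:bias} leaves a gap of a
quarter of a seat if one maximizes over all parties, or if one excludes ties.

\appendix

\section{Proofs of Section~\ref{sec:guarantee}}

Throughout the appendix, let $Q_i=\sum_{l>i}p_l$. Then
\[
M_i=ip_i+Q_i=(i-1)p_i+Q_{i-1}
\qquad\text{and}\qquad
\sum_{l<i}(p_l-p_i)=1-M_i .
\]

\noindent\textbf{Theorem~\ref{thm:upper}.}\ \ \thmupper

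We begin with three lemmas.

\begin{lemma}\label{lem:pair}
If $l<j$, then $z_j(t)-z_l(t)\le1$ for all $t\ge0$. The inequality is strict if
ties go to the larger index.
\end{lemma}

\begin{proof}
The difference starts at $0$. As $p_j\le p_l$, it does not increase in a round
that $l$ does not win. If $l$ wins round $t$, the difference becomes
$s_j^t-s_l^t+1\le1$. If ties go to the larger index, $l$ can only win when
$s_j^t<s_l^t$.
\end{proof}

\begin{lemma}\label{lem:back}
For all $k\ge1$ and $g\ge0$, we have $w_k\le kg+\sum_{i:\,p_i>g}\psi_i$.
\end{lemma}

\begin{proof}
Put $w_0=0$, so that $z_l(t)\le w_t$ for all $l$ and all $t\ge0$. For
$1\le i\le m+1$, let $t_i$ be the last of the first $k$ rounds that is won by a
party with index at least~$i$, and let $t_i=0$ if there is none. Write
$x_i=w_{t_i}$ and $u_i=k-t_i$. Then $x_1=w_k$ and $0=u_1\le u_2\le\cdots$. We
claim that, for $1\le i\le m$,
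\begin{align}
x_i-x_{i+1}&\le p_i(u_{i+1}-u_i),\label{eq:a}\\
z_i(k)&\ge x_i-1+p_iu_i,\label{eq:b}\\
\sum_{l\le i}z_l(k)&\le ix_{i+1}-Q_iu_{i+1}.\label{eq:c}
\end{align}

Inequality~\eqref{eq:a} is trivial if $t_i=t_{i+1}$. Otherwise party $i$ wins
round $t_i$, and its score is at most $z_i(t_{i+1})+p_i(t_i-t_{i+1})$, where
$z_i(t_{i+1})\le x_{i+1}$.

Party $i$ wins none of the rounds $t_i+1,\dots,k$, so \eqref{eq:b} amounts to
$z_i(t_i)\ge x_i-1$. This is clear if $t_i=0$ or if $i$ wins round $t_i$. If
some $j>i$ wins it, Lemma~\ref{lem:pair} gives
\[
z_i(t_i)=z_i(t_i-1)+p_i\ge z_j(t_i-1)-1+p_j=x_i-1 .
\]

For \eqref{eq:c}, note that the last $u_{i+1}$ rounds are all won by the
parties $1,\dots,i$. Their total shortfall is at most $ix_{i+1}$ before these
rounds and decreases by $Q_i$ in each of them.

Now define, for $0\le i\le m$,
\[
F_i=\sum_{l\le i}(x_l-x_{i+1}+p_lu_l)+Q_iu_{i+1}.
\]
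Then $F_0=0$, and $F_i\le i$ by \eqref{eq:b} and \eqref{eq:c}. By \eqref{eq:a},
\[
F_i-F_{i-1}=i(x_i-x_{i+1})+Q_i(u_{i+1}-u_i)
\ge\Bigl(i+\frac{Q_i}{p_i}\Bigr)(x_i-x_{i+1})=\frac{x_i-x_{i+1}}{\psi_i}.
\]
Let $h$ be the number of parties with share greater than $g$. Then
$x_{h+1}\le kg$, because $x_{h+1}$ is either $0$ or a score, in one of the first
$k$ rounds, of a party with share at most~$g$. This settles the case $h=0$. For
$h\ge1$, we sum by parts and use that the $\psi_i$ are non-increasing:
\[
x_1-x_{h+1}\le\sum_{i\le h}\psi_i(F_i-F_{i-1})
=\psi_hF_h+\sum_{i<h}(\psi_i-\psi_{i+1})F_i\le\sum_{i\le h}\psi_i .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:int}
Let $0<g<p_1$ and $L=\ln(p_1/g)$. There is an $A\in[0,\ln m]$ with
\[
\sum_{i:\,p_i>g}\psi_i\le1+A-\frac{A^2}L\le1+\frac L4 .
\]
\end{lemma}

\begin{proof}
For $0<x\le p_1$, let $N(x)$ be the number of parties with share greater than
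$x$, and put
\[
M(x)=\sum_l\min(p_l,x),\qquad \psi(x)=\frac x{M(x)},\qquad
\theta(x)=N(x)\psi(x).
\]
Then $\frac1m\le\psi\le1$ and $0\le\theta\le1$. The functions $M$ and $\psi$
are continuous. Except at finitely many points, $M'=N$ and hence
$\psi'(x)=(1-\theta(x))\psi(x)/x$. Therefore
\[
\sum_{i:\,p_i>g}\psi(p_i)=N(g)\psi(g)+\int_g^{p_1}N\psi'\,dx
=\theta(g)+\int_g^{p_1}\theta(1-\theta)\,\frac{dx}x .
\]
Let $A=\int_g^{p_1}(1-\theta)\frac{dx}x=\ln(\psi(p_1)/\psi(g))$, which lies in
$[0,\ln m]$. The last integral in the display equals
$A-\int_g^{p_1}(1-\theta)^2\frac{dx}x$, and this is at most $A-A^2/L$ by the
Cauchy--Schwarz inequality. Finally, $A-A^2/L\le L/4$ for every real~$A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:back} with $g=0$ gives $z_j(k)+p_j\le w_{k+1}\le\Lambda$. From
$\psi_i\le1/i$ we get $\Lambda\le H_m$. The other bound follows from
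Lemma~\ref{lem:int} by letting $g$ tend to $p_m$ from below.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:generic}.}\ \ \thmgeneric

The following lemma allows us to certify a large shortfall without computing
the sequence of winners.

\begin{lemma}\label{lem:cert}
Let ties go to the larger index. Let $k\ge1$, and let $\zeta_1,\dots,\zeta_m$
be real numbers with sum $0$ such that all $kp_j-\zeta_j$ are integers. Suppose
that for every $j\ge2$ there is an integer $u$ with $0\le u\le k$ and
\begin{equation}\label{eq:cert}
\sum_{l<j}\bigl(1+\lfloor\zeta_j-\zeta_l+(p_l-p_j)u\rfloor\bigr)\ge u .
\end{equation}
Then $z_1(k)\ge\zeta_1$.
\end{lemma}

\begin{proof}
The numbers $e_l=z_l(k)-\zeta_l$ are integers with sum~$0$. Suppose that
$e_1<0$, and let $j$ be minimal with $e_1+\dots+e_j\ge0$. Then $j\ge2$,
$e_j\ge1$ and $\sum_{l<j}e_l\le-1$. Take $u$ as in \eqref{eq:cert}, and let
$a_l=r_l(k)-r_l(k-u)$. For $l<j$, Lemma~\ref{lem:pair} gives
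\[
1>z_j(k-u)-z_l(k-u)\ge z_j(k)-z_l(k)+(p_l-p_j)u-a_l .
\]
As $a_l$ is an integer, it follows that
\[
a_l\ge\lfloor z_j(k)-z_l(k)+(p_l-p_j)u\rfloor
\ge1-e_l+\lfloor\zeta_j-\zeta_l+(p_l-p_j)u\rfloor .
\]
Summing over $l<j$, we find that at least $u+1$ seats are assigned in $u$
rounds, a contradiction.
\end{proof}

We write $\{b\}=b-\lfloor b\rfloor$ and $\gamma=\sqrt2-1$.

\begin{lemma}\label{lem:frac}
If $B$ is uniformly distributed on $[-x,y]$, where $0\le x\le y$ and $y>0$,
then $\mathbb E\{B\}\le1-\gamma$.
\end{lemma}

\begin{proof}
The function $\Phi(b)=\frac12\{b\}(1-\{b\})$ is even and continuous, takes
values in $[0,\frac18]$, and has derivative $\frac12-\{b\}$ at non-integers.
Hence
\[
\mathbb E\{B\}=\frac12+\Delta,\qquad\text{where }
\Delta=\frac{\Phi(x)-\Phi(y)}{x+y}.
\]
We have to show $\Delta\le\frac32-\sqrt2$. If $x\ge1$, then
$\Delta\le\frac1{16}$, which suffices. If $x<1$, we claim that
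$\Delta\le\frac{x(1-x)}{2(1+x)}$. This is immediate for $y\ge1$, and for $y<1$
it follows from $\Delta=\frac{y-x}2\bigl(1-\frac1{x+y}\bigr)$. Finally,
\[
\frac{x(1-x)}{1+x}=3-(1+x)-\frac2{1+x}\le3-2\sqrt2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By linear independence and $\sum_ip_i=1$, the number $t(p_l-p_j)$ is not an
integer for any $t\ge1$ and $l\ne j$. So the shares are distinct and no ties
occur, and we may apply Lemma~\ref{lem:cert}. Define
\[
\phi_j=\sum_{i=1}^m\frac{\min(p_i,p_j)}{M_i},\qquad
\zeta_j^*=\gamma(\phi_j-1).
\]
Then $\phi_1=\Lambda$ and $\sum_j\phi_j=m$, so the $\zeta_j^*$ sum to~$0$.

Fix $j\ge2$ and put $V=\sum_{i<j}1/M_i$. For $l<j$ we have
$\phi_l-\phi_j=\sum_{i<j}(\min(p_i,p_l)-p_j)/M_i$. Consequently,
\begin{equation}\label{eq:phi}
0\le\phi_l-\phi_j\le(p_l-p_j)V,\qquad
\sum_{l<j}(\phi_l-\phi_j)=\sum_{i<j}\frac{M_i-M_j}{M_i}=j-1-M_jV .
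\end{equation}
Choose $v$ uniformly at random from $[0,2\gamma V]$, and let
$B_l=\zeta_j^*-\zeta_l^*+(p_l-p_j)v$. By the first part of \eqref{eq:phi},
Lemma~\ref{lem:frac} applies to each $B_l$. Together with the second part, this
yields
\begin{align*}
\mathbb E\sum_{l<j}(1+\lfloor B_l\rfloor)
&\ge\gamma(j-1)+\sum_{l<j}\mathbb EB_l\\
&=\gamma(j-1)-\gamma(j-1-M_jV)+(1-M_j)\gamma V=\gamma V=\mathbb Ev .
\end{align*}
Thus $\sum_{l<j}(1+\lfloor B_l\rfloor)\ge v$ holds with positive probability.
Fix such a $v$ for which no $B_l$ is an integer. The inequality then remains
true if $\zeta^*$ is replaced by any sufficiently close vector~$\zeta$. Its
left-hand side is an integer and is non-decreasing in $v$, so \eqref{eq:cert}
holds for all these $\zeta$ with $u=\lceil v\rceil$.

The numbers $1,p_1,\dots,p_{m-1}$ are linearly independent over the rationals.
By Kronecker's theorem, the vectors $(kp_1,\dots,kp_{m-1})$ with $k\ge k_0$ are
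dense modulo~$1$ for every $k_0$. Since $\sum_jkp_j$ is an integer, there are
arbitrarily large $k$ and vectors $\zeta$ with sum $0$, arbitrarily close to
$\zeta^*$, such that all $kp_j-\zeta_j$ are integers. Lemma~\ref{lem:cert} gives
$\sup_kz_1(k)\ge\zeta_1^*=\gamma(\Lambda-1)$.
\end{proof}

\section{Proofs of Section~\ref{sec:size}}

\noindent\textbf{Proposition~\ref{prop:cascade}.}\ \ \propcascade

\begin{proof}
For $1\le a\le h+1$ we have
\[
\frac{N_{a-1}}{T_a}=\frac{N_a-b_a}{T_a}=\frac{b_{a-1}}{T_{a-1}}-\frac{b_a}{T_a}.
\]
The term $1/T_a$ occurs in the shares of exactly $N_{a-1}$ parties. Hence, for
$0\le i\le h$,
\begin{equation}\label{eq:M}
\sum_l\min(p_l,q_i)=\sum_{a=i+1}^{h+1}\frac{N_{a-1}}{T_a}=\frac{b_i}{T_i}.
\end{equation}
For $i=0$, this says that the shares sum to~$1$. It also shows that block $i$
contributes $q_iT_i$ to $\Lambda$, so $\Lambda-p_1=\sum_{i=1}^hq_iT_i$. Each
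ratio $T_{i+1}/T_i$ is an integer greater than~$1$. Therefore all shares are
multiples of $1/T_{h+1}$, and $k<2T_h\le T_{h+1}$.

By Theorem~\ref{thm:upper}, it remains to prove $z_1(k)\ge\Lambda-p_1$. We use
Lemma~\ref{lem:cert} with
\[
\phi_j=\sum_{a=1}^h\min(p_j,q_a)T_a,\qquad \zeta_1=\phi_1=\Lambda-p_1,\qquad
\zeta_j=\phi_j-1\quad(j\ge2).
\]
By \eqref{eq:M}, $\sum_j\phi_j=b_1+\dots+b_h=m-1$, so the $\zeta_j$ sum to~$0$.
Let $\nu_{l,a}=\max(p_l-q_a,0)\,T_a$ for $1\le a\le h$. This is an integer,
because $q_i-q_a=1/T_{i+1}+\dots+1/T_a$ for $i<a$. Hence
$kp_l-\phi_l=\sum_a\nu_{l,a}$ is an integer. Moreover, \eqref{eq:M} gives
$\sum_l\nu_{l,a}=T_a-b_a$.

Let $j$ be a party in block $i\ge1$, and choose $u=T_1+\dots+T_{i-1}$. For
$l<j$, the terms with $a\ge i$ in $\phi_j$ and $\phi_l$ agree, so
\[
\phi_j-\phi_l+(p_l-p_j)u=\sum_{a=1}^{i-1}\nu_{l,a}.
\]
For $a<i$ we have $\nu_{l,a}=0$ whenever $l\ge j$. The sum of the above
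integers over $l<j$ is therefore $\sum_{a=1}^{i-1}(T_a-b_a)=u-N_{i-1}+1$.
Replacing $\phi$ by $\zeta$ lowers the term for $l=1$ by one and leaves the
others unchanged. The left-hand side of \eqref{eq:cert} thus equals
$(j-1)+u-N_{i-1}$, which is at least $u$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:size}.}\ \ \thmsize

\begin{proof}
By periodicity, it suffices to prove the upper bound for house sizes $k\le K$.
Apply Lemma~\ref{lem:back} with $g=1/K$. If $p_1\le g$, we get
$z_j(k)\le w_k\le1$. Otherwise Lemma~\ref{lem:int} applies with $L\le\ln K$. In
both cases there is an $A\in[0,\ln m]$ with
\begin{equation}\label{eq:K}
z_j(k)\le2+A-\frac{A^2}{\ln K}\le2+\frac14\ln K .
\end{equation}
For the lower bound, take Example~\ref{ex:four} with
$h=\lfloor\log_4K\rfloor$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:tradeoff}.}\ \ \thmtradeoff

\begin{proof}
For $K=m^\alpha$ with $\alpha\ge2$, the middle expression in \eqref{eq:K} is
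increasing for $A\in[0,\ln m]$. This gives the upper bound.

For the lower bound, let $N_0,N_1,\dots$ run through $1,2,\dots,d$ and then,
for $r=0,1,2,\dots$, through
\[
2^r(d+1),\ 2^r(d+2),\ \dots,\ 2^r\cdot2d .
\]
Stop at the last term $N_h\le m$. Then $N_h\ge d$ and $N_h>m/2$. The
corresponding block sizes satisfy $b_i\mid N_i$ and $N_i\le2db_i$, and
$b_{i+1}\in\{0,b_i,2b_i\}$ for $0\le i\le h$. They therefore define a cascade
with $T_{i+1}/T_i\le2d+2$. As $d\ge4$, the number of blocks is
\[
h+1\le d+d\lceil\log_2(m/d)\rceil\le d\log_2m .
\]
Hence $T_{h+1}\le(2d+2)^{d\log_2m}\le m^\alpha$. Since $q_i\ge1/T_{i+1}$,
Proposition~\ref{prop:cascade} yields
\[
D(m,m^\alpha)\ge\sum_{i=1}^h\frac{b_i}{N_{i+1}}.
\]
The terms with $i<d$ contribute at least
$\sum_{i=1}^{d-1}\frac1{i+2}\ge\ln d-\ln3$. For $i\ge d$ we have
$N_{i-1}\ge db_i$, and so $N_{i+1}\le N_{i-1}+3b_i\le\frac{d+3}dN_{i-1}$. Using
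$b_i/N_{i-1}\ge\ln(N_i/N_{i-1})$ and $N_{d-1}=d$, we see that these terms
contribute at least $\frac d{d+3}\ln(N_h/d)$. The total is at least
$\frac d{d+3}\ln m-\ln6$, and $\ln6<2$.

If $\ln K/\ln m\to\infty$, the lower bound applies to every fixed $d$ once $m$
is large. Together with $D(m,K)\le H_m$, this gives $D(m,K)/H_m\to1$. Otherwise
there is an $\alpha\ge2$ with $K\le m^\alpha$ for infinitely many $m$, and the
upper bound excludes this limit.
\end{proof}

\section{Proofs of Section~\ref{sec:bias}}

\noindent\textbf{Theorem~\ref{thm:bias}.}\ \ \thmbias

For a given vote distribution, fix a sequence of values $K$ along which the
average shortfalls converge to $(\bar z_1,\dots,\bar z_m)$. A \emph{mean} over
certain rounds is the limit, along this sequence, of the average over those of
the rounds that are at most $K$. Put $y_j=\bar z_j+p_j/2$, so that
$\sum_jy_j=\frac12$. For a set $S$ of parties, $p(S)$ and $y(S)$ denote the
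corresponding sums.

Let $I$ be a non-empty proper subset of the parties, with complement $J$. If a
party in $J$ wins round $t$, we call $w_t-\frac1{|I|}\sum_{l\in I}s_l^t$ its
\emph{margin over $I$}. Margins are non-negative.

\begin{lemma}\label{lem:cut}
The mean margin over $I$ in the rounds won by $J$ exists and equals
\[
G_I=\frac12+\frac1{p(J)}\sum_{j\in J}p_jy_j-\frac{y(I)}{|I|}.
\]
\end{lemma}

\begin{proof}
For a non-empty set $S$, let $Z(t)=\sum_{j\in S}z_j(t)$, and let
$X_t=Z(t-1)+p(S)$ be the total score of $S$. Then $Z(t)=X_t-1$ if $S$ wins round
$t$, and $Z(t)=X_t$ otherwise. Summing the increments of $Z^2$ gives
\[
Z(K)^2=\sum_{t\le K}\bigl(2p(S)Z(t-1)+p(S)^2\bigr)
-\sum_{\substack{t\le K\\ S\text{ wins }t}}(2X_t-1).
\]
Shortfalls are bounded. So the left-hand side is bounded, and the last sum has
$Kp(S)+O(1)$ terms. Dividing by $2Kp(S)$, we find that the mean of $X_t$ over
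the rounds won by $S$ is $y(S)+\frac12$.

Applied to the singletons in $J$, this shows that the mean of $w_t$ over the
rounds won by $J$ is $\frac12+\frac1{p(J)}\sum_{j\in J}p_jy_j$. Applied to $J$
itself, it shows that the mean total score of $I$ over these rounds is
$1-y(J)-\frac12=y(I)$.
\end{proof}

We write $G_i$ for $G_{\{1,\dots,i\}}$.

\begin{lemma}\label{lem:formula}
Let $c_1=Q_1/M_2$, and let $c_i=Q_i(1/M_{i+1}-1/M_i)$ for $2\le i<m$. These
numbers are non-negative, their sum is $\Lambda-p_1$, and
\[
\bar z_1=\frac\Lambda2-p_1+\frac1{2m}-\sum_{i=1}^{m-1}c_iG_i .
\]
\end{lemma}

\begin{proof}
The $M_i$ are non-increasing, so $c_i\ge0$. Summation by parts gives
$\sum_ic_i=\sum_{i=2}^m(Q_{i-1}-Q_i)/M_i=\Lambda-p_1$.

Let $A_i=\frac1i\sum_{l\le i}y_l$ and $E_i=Q_iA_i-\sum_{j>i}p_jy_j$. Then
$E_m=0$, and $E_i=Q_i(\frac12-G_i)$ for $i<m$ by Lemma~\ref{lem:cut}. For
$i\ge2$ we have $A_{i-1}-y_i=i(A_{i-1}-A_i)$, and hence
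\[
E_{i-1}-E_i=Q_i(A_{i-1}-A_i)+p_i(A_{i-1}-y_i)=M_i(A_{i-1}-A_i).
\]
It follows that
\[
y_1-\frac1{2m}=A_1-A_m=\sum_{i=2}^m\frac{E_{i-1}-E_i}{M_i}
=\sum_{i=1}^{m-1}c_i\Bigl(\frac12-G_i\Bigr).
\]
Substituting $y_1=\bar z_1+p_1/2$ completes the proof.
\end{proof}

The last lemma shows that margins are small when the party sizes are well
separated.

\begin{lemma}\label{lem:margin}
Let $R\ge4$. Suppose that the parties form blocks $0,\dots,h$, where block $i$
consists of $b_i$ parties with share $q_i$. Put $N_i=b_0+\dots+b_i$, and assume
that
\[
q_i\le q_{i-1}/R,\qquad b_i\le2b_{i-1},\qquad b_i\le N_{i-1}
\qquad(1\le i\le h).
\]
Assume also that either $b_0=1$, or $b_0=2$ and party $2$ has priority over
party $1$ in ties. Then
\[
\sum_ic_iG_i\le\frac{17}{R-2}\,(\Lambda-p_1).
\]
\end{lemma}

\begin{proof}
For $i\ge2$ we have $c_i=0$ unless $p_i>p_{i+1}$. It thus suffices to show that
$G_N\le17/(R-2)$ for $N=1$ and for $N=N_{i-1}$ with $1\le i\le h$. Comparison
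with a geometric series gives
\begin{equation}\label{eq:tail}
\sum_{a>i}b_aq_a\le\frac2{R-2}\,b_iq_i .
\end{equation}
Let $\sigma$ be the total share outside block $0$. If $h\ge1$, then
$b_1q_1\le b_0q_0/R\le1/R$, so \eqref{eq:tail} gives $\sigma\le1/(R-2)$. If
$h=0$, then $\sigma=0$. By Lemma~\ref{lem:pair}, every margin over a set
$\{1,\dots,N\}$ is at most~$1$.

Suppose first that $b_0=2$ and $N=1$. Parties $1$ and $2$ receive their seats
alternately, beginning with party $2$. Hence party $2$ only wins when it is tied
with party $1$, that is, with margin $0$. Therefore
$G_1\le\sigma/Q_1\le2\sigma$, which suffices. If $b_0=1$, the case $N=1$ is the
case $N=N_0$.

Now let $N=N_{i-1}$, and let a party $j$ of block $i$ win round $t$. We may
assume that $t$ is large, since finitely many rounds do not affect a mean. By
\eqref{eq:tail} and $b_i\le N$,
\begin{equation}\label{eq:M3}
M_j=Nq_i+\sum_{a\ge i}b_aq_a\le3Nq_i .
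\end{equation}
Let $Y(\tau)=\sum_{l\le N}(z_j(\tau)-z_l(\tau))$. Adding the shares in a round
changes this sum by $M_j-1$, and assigning the seat increases it by at most
$1$. So for every integer $\tau$ with $0\le\tau\le t-1$,
\begin{equation}\label{eq:Y}
\sum_{l\le N}(w_t-s_l^t)=Y(t-1)+M_j-1\le Y(\tau)-1+(t-\tau)M_j .
\end{equation}

We choose a recent $\tau$ for which $Y(\tau)$ is small. For $a<i$, put
$\delta_a=q_a-q_i$. Then $\delta_{a-1}\ge R\delta_a$ for $1\le a<i$, and
$\delta_{i-1}\ge(R-1)q_i$. Let $\langle x\rangle$ be the number in $(0,1]$ that
is congruent to $x$ modulo~$1$. For a party $l$ in block $a$, the difference
$z_j(\tau)-z_l(\tau)$ is congruent to $-\tau\delta_a$ and is at most $1$ by
Lemma~\ref{lem:pair}. It is therefore at most $\langle-\tau\delta_a\rangle$.

Every real interval of length at least $2/\delta_a$ contains a closed interval
of length $2/(R\delta_a)\ge2/\delta_{a-1}$ on which
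$\langle-\tau\delta_a\rangle\in[\frac1R,\frac3R]$. Start with
$[t-1-2/\delta_{i-1},\,t-1]$, and apply this for $a=i-1,\dots,1$ in turn. We
obtain an interval of length at least $2/\delta_0>2$, which contains two
consecutive integers. At both, each party in the blocks $1,\dots,i-1$
contributes at most $3/R$ to~$Y$.

If $b_0=1$, block $0$ contributes at most $1$ at either integer. If $b_0=2$,
then $\delta_0<\frac12$, so the two values of $\langle-\tau\delta_0\rangle$
differ by at least $\delta_0$. At one of the two integers, block $0$ then
contributes at most $2(1-\delta_0)=1+\sigma+2q_i\le1+3\sigma$. In both cases we
have found a $\tau$ with
\[
Y(\tau)\le1+3\sigma+\frac{3N}R,\qquad
t-\tau\le\frac3{\delta_{i-1}}\le\frac3{(R-1)q_i}.
\]
By \eqref{eq:M3} and \eqref{eq:Y}, the margin in round $t$ is at most
\[
3\sigma+\frac3R+\frac9{R-1}\le\frac{15}{R-2}.
\]
The other rounds that enter $G_N$ are won by blocks after $i$. By
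\eqref{eq:tail}, they form a fraction of at most $2/(R-2)$ in the limit, and
their margins are at most~$1$. Hence $G_N\le17/(R-2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
(i) The first inequality follows from Lemma~\ref{lem:formula} and $G_i\ge0$.
Since $\psi_2\le\psi_1=p_1$, we have
$\Lambda-2p_1\le\sum_{i\ge3}\psi_i\le H_m-\frac32$, which gives the second.

For an arbitrary party, sort the numbers $y_j$ as
$y_{(1)}\ge\dots\ge y_{(m)}$, and let $A_{(i)}$ be the average of the first $i$
of them. Lemma~\ref{lem:cut}, applied to the corresponding $i$ parties, gives
$A_{(i)}\le y_{(i+1)}+\frac12$. Hence
\[
A_{(i)}-A_{(i+1)}=\frac{A_{(i)}-y_{(i+1)}}{i+1}\le\frac1{2(i+1)} .
\]
Summing over $i$ yields
$\bar z_j\le y_{(1)}\le\frac1{2m}+\frac12(H_m-1)=\beta_m+\frac14$.

(ii) For an integer $R\ge4$, give parties $1$ and $2$ each $R^{m-2}$ votes, and
give $R^{m-j}$ votes to each party $j\ge3$. As $R\to\infty$, we have
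$p_1\to\frac12$ and $\psi_j\to1/j$ for $j\ge2$, so $\Lambda\to H_m-\frac12$.
Lemma~\ref{lem:margin} applies with $b_0=2$ and all other blocks of size one.
By Lemma~\ref{lem:formula},
\[
\bar z_1\to\frac12\Bigl(H_m-\frac12\Bigr)-\frac12+\frac1{2m}=\beta_m .
\]

(iii) Here $p_1\to1$ and $\Lambda\to H_m$. Lemma~\ref{lem:margin} applies with
blocks of size one and $R=\min_ip_i/p_{i+1}\to\infty$. Thus
$\bar z_1\to\frac12H_m-1+\frac1{2m}=\beta_m-\frac14$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:biasvoters}.}\ \ \thmbiasvoters

\begin{proof}
We have $p_1\ge1/m$ and $p_1/p_m\le n$. Theorems~\ref{thm:bias}(i)
and~\ref{thm:upper} give $\bar z_1\le\Lambda/2\le\frac12+\frac18\ln n$.

For the lower bound, take blocks of sizes $1,1,2,4,\dots,2^{h-1}$, and give
$70^{h-i}$ votes to each party in block $i$. This requires at most $2\cdot70^h$
voters, and Lemma~\ref{lem:margin} applies with $R=70$ and $b_0=1$. For $i\ge1$
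we have $b_i=N_{i-1}$, so by \eqref{eq:M3} block $i$ contributes at least
$\frac13$ to $\Lambda$. Thus $\Lambda-p_1\ge h/3$. Since $17/68=\frac14$,
Lemma~\ref{lem:formula} gives
\[
\bar z_1\ge\frac{\Lambda-p_1}4-\frac{p_1}2\ge\frac h{12}-\frac12 .\qedhere
\]
\end{proof}

\end{document}
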